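\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{Approximating High-Dimensional Discrete Choice Models with Linear Indices: A Sharp Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many linear indices of product attributes are needed to approximate a logit demand system in which every attribute has its own normal random coefficient. Suppose that the number of products $N$ is large, that at most $J\geq2$ are offered at a time, and that the random coefficients contribute variance at most $V\geq 1$ to each utility. With $G\leq N^{1/35}$ indices, the best worst-case error in a market share, uniformly over assortments and mean utilities, is of order $\min\{1,\min(V,\log J)\sqrt{\log N/G}\}$. The lower bound allows any distribution of tastes over the indices, any product intercepts and any rescaling of utility. A random projection with normal tastes attains it. When $J=N$ and the variance is unrestricted, a small fixed error therefore takes $\Theta(\log^3J)$ indices. Normal indices built from disjoint groups of attributes can require $G\geq N$.
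\end{abstract}

\section{Introduction}

Texts and images supply thousands of attributes for each product, and consumers may disagree about the value of every one of them. A practical way to bring such data into the demand model of \citet[henceforth BLP]{blp} is to summarize the attributes in a few linear indices and to place random coefficients on the indices. This is the key restriction of \citet{sk}. They divide the attributes into $G$ groups, give each group one normal taste shock, and obtain an estimation error bound that grows linearly in $G$. They leave two extensions open: a separate random coefficient for every attribute, and exponentially many products. One may hope to reach both by letting $G$ grow slowly and treating the index model as an approximation. This paper determines how far that approach can go.

Let there be $N$ products, of which at most $J\geq2$ are offered together, and let the random coefficients contribute variance at most $V\geq1$ to each utility. We ask that every market share be predicted within $\rho$, for all assortments and all mean utilities. For large $N$ and $N^{-1/80}\leq\rho\leq\rho_0$, where $\rho_0$ is a universal constant, the number of linear indices needed in the worst case is
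\[
 G\asymp \rho^{-2}\,\min(V,\log J)^2\,\log N .
\]
Our main result is the lower bound. It holds even if the researcher knows the true model and freely chooses the indices, the joint distribution of their coefficients, the scale of utility and an intercept for each product. Fitting a nonparametric taste distribution, or inverting the shares of a baseline market, therefore does not reduce the order. The bound is attained by overlapping indices with normal coefficients. Disjoint groups with normal coefficients can need one group for each product.

Several papers study related questions. \citet{gillen} and \citet{jin} estimate BLP models with high-dimensional attributes in the mean utility. \citet{mt} show that mixed logit models are flexible when the number of characteristics is unrestricted. The closest negative result is due to \citet{cns}. They also allow any taste distribution and any intercepts, and show that approximating \emph{every} random utility model \emph{arbitrarily well} requires affinely independent characteristics. Our targets are ordinary normal mixed logit models, and we obtain the order of the error as a function of $G$. \citet{cs} apply random projection to the dimension of the choice set instead of the attributes.

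The upper bound is close to existing results. \citet{cds} show that the projection of \citet{jl} nearly preserves the Gaussian measure of a polytope in polylogarithmic dimension. Theorem 1.2 of \citet{fklz} yields our upper bound for unrestricted variance up to a logarithmic factor, and we use their estimate for polyhedra. The rate $(\log^3J/G)^{1/2}$ also resembles that of the high-dimensional central limit theorem \citep{fk,cckk}. That theory concerns one given approximating vector, whereas we must rule out all low-dimensional ones. Nor does our bound follow from the optimality of the Johnson--Lindenstrauss lemma \citep{ln16,ln17}. With non-normal tastes there is no Euclidean norm that the indices must preserve, intercepts can offset errors in variances, and our bound is larger by the factor $\min(V,\log J)^2$.

Our proof finds two populations of products that the index model cannot tell apart, although their true utility variances differ. The intercepts must be nearly constant within each population. We arrange this by a minimax argument followed by sampling, a device borrowed from proofs of the hard-core lemma and the dense model theorem \citep{imp,rttv}. We then show that no common shift of the mean utilities can offset the difference in variances.

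Section 2 sets up the approximation problem. Section 3 proves the lower bounds. Section 4 gives the matching upper bound, and section 5 concludes. Three supporting lemmas are in the Appendix.

\section{Demand prediction as an index approximation}
\subsection{Model}

Write $[N]=\{1,\ldots,N\}$ and $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

Product $j\in[N]$ has attributes $x_j\in\R^L$. A \emph{market} is a pair $(A,\delta)$, where $A\subset[N]$ contains at most $J$ products and $\delta\in\R^A$ lists their mean utilities. In the \emph{fully flexible model}, the utilities are $u_0=\epsilon_0$ for the outside good and
\[
 u_j=\delta_j+\sum_{l\in[L]}x_{jl}\gamma_lZ_l+\epsilon_j,\qquad j\in A,
\]
where $Z\sim N(0,I_L)$ and the $\epsilon_j$ are iid Type-I extreme value variables independent of $Z$. Put $a_j\equiv(x_{jl}\gamma_l)_{l\in[L]}$, $a_0\equiv0$ and $\delta_0\equiv0$. The shares are
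\[
 s_j(A,\delta)=E\left[\frac{\exp(\delta_j+a_j'Z)}{1+\sum_{k\in A}\exp(\delta_k+a_k'Z)}\right],\qquad j\in A\cup\{0\}.
\]
Let $\mathcal F(N,V)$ be the set of such models, with any $L$, for which $\max_j|a_j|^2\leq V$.

\subsection{Index models}

A \emph{$G$-index model} on the same attributes has $\hat u_0=\epsilon_0$ and
\[
 \hat u_j=\alpha\,(\delta_j+\xi_j+x_j'\Gamma\zeta)+\epsilon_j .
\]
Here $\Gamma$ is any $L\times G$ matrix, $\zeta$ is a random vector in $\R^G$ with any distribution, independent of the $\epsilon_j$, and $\alpha>0$ and $\xi\in\R^N$ are arbitrary. These objects may depend on the true model, but not on the market. Denote the resulting shares by $\hat s_j(A,\delta)$.

This class covers the usual counterfactual exercise. The researcher chooses $\xi$ to match the shares in a baseline market, and then removes products or changes their mean utilities. If the changes come from prices with a non-random coefficient, then $\alpha$ is the ratio of the fitted price coefficient to the true one.

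We call an index model \emph{standard} if $\zeta\sim N(0,I_G)$, $\alpha=1$ and $\xi=0$. We call it \emph{partitioned} if $\zeta\sim N(0,I_G)$ and each row of $\Gamma$ has at most one non-zero entry, with $\alpha$ and $\xi$ free. The model of \citet{sk} is partitioned.

\subsection{Approximation problem}

Taking suprema over all markets, define
\[
 d_0\equiv\sup|s_0-\hat s_0|,\qquad d_\infty\equiv\sup\max_{j\in A\cup\{0\}}|s_j-\hat s_j|,\qquad d_1\equiv\sup\sum_{j\in A\cup\{0\}}|s_j-\hat s_j| .
\]
Thus $d_0$ is the error in total demand, and $d_0\leq d_\infty\leq d_1\leq2$. For $p\in\{0,\infty,1\}$, let
\[
 \mathcal E_p\equiv\sup_{\mathcal F(N,V)}\ \inf_{G\text{-index models}}d_p .
\]
Throughout, $2\leq J\leq N$, $V\geq1$, $G\geq1$, and
\[
 w\equiv\min(V,\log J),\qquad r\equiv\min\left\{1,\ w\sqrt{\frac{\log N}{G}}\right\}.
\]

\section{Lower bounds on the approximation error}

Our example has random attributes. To control all choices of indices at once, we use the Vapnik--Chervonenkis inequality.

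\begin{proposition}[Theorem 12.5 of \citealp{dgl}]\label{prop.vc}
 Let $\mathcal Q$ be a class of Borel sets that picks out at most $S$ distinct subsets from any $n$ points. The empirical measure $P_n$ of $n$ independent draws from $P$ satisfies $\sup_{Q\in\mathcal Q}|P_n(Q)-P(Q)|\leq t$ with probability at least $1-8S\exp(-nt^2/32)$.
\end{proposition}

We also use the standard fact that half-spaces of $\R^d$, open or closed, pick out at most $(n+1)^{d+1}$ subsets from $n$ points. We count $\emptyset$ and $\R^d$ as half-spaces.

\subsection{Indistinguishable populations of products}

The next lemma gives a set of nearly unit vectors. Seen through any $G$ indices, some weighting of these vectors looks like a dilation of another. The labels in part (c) will record the intercepts.

\begin{lemma}\label{lemma.twins}
 Let $q$ be a sufficiently large integer, and put $d=q^5$, $n=q^{23}$ and $\theta=q^{-2}$. There is a set $X\subset\R^d$ of $n$ vectors with the following properties.
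 \begin{enumerate}
  \item[(a)] Every $v\in X$ satisfies $\big||v|-1\big|\leq\theta$.
  \item[(b)] For every $u\neq0$, fewer than half of the $v\in X$ satisfy $|u'v|\leq|u|/(2\sqrt d)$.
  \item[(c)] Let $U\subset\R^d$ be a subspace of dimension at most $G$, let $\eta>0$ satisfy $G\eta^2\leq\log q$, and let $\chi_1,\chi_2:X\to[q^5]$ be any labelings. Then there are probability measures $\nu_1,\nu_2$ on $X$ such that $\chi_i$ is constant on the support of $\nu_i$ for $i=1,2$, and
  \begin{equation}\label{eq.twins}
   \big|\nu_1\{v:u'v\leq t\}-\nu_2\{v:(1+\eta)u'v\leq t\}\big|\leq\theta\qquad\text{for all }u\in U,\ t\in\R .
  \end{equation}
 \end{enumerate}
\end{lemma}

\begin{proof}
 Put $k=q^5$. Let $\mathcal Q$ consist of all sets
 \begin{equation}\label{eq.class}
  \bigcup_{a\in[k]}\ \bigcap_{b\in[k]}\Big\{y\in\R^d:\sum_{i\in[k]}1\{y\in H_{abi}\}\geq t_{ab}\Big\},
 \end{equation}
 where the $H_{abi}$ are half-spaces and $t_{ab}\in\{0,\ldots,k\}$. Terms may be repeated, so $\mathcal Q$ contains shorter unions and intersections, and in particular all slabs. It is closed under dilation. The number $S$ of subsets it picks out from $n$ points satisfies
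 \[
  \log S\leq k^2\big[k(d+1)\log(n+1)+\log(k+1)\big]=O(q^{20}\log q).
 \]
 Let $X$ consist of $n$ independent draws from $P=N(0,I_d/d)$. Since $n/q^2=q^{21}$, proposition \ref{prop.vc} gives
 \begin{equation}\label{eq.vc}
  \sup_{Q\in\mathcal Q}|P_n(Q)-P(Q)|\leq1/q
 \end{equation}
 with probability tending to one. Property (a) fails with probability at most $2n\exp(-cd\theta^2)=2n\exp(-cq)$, which tends to zero. Fix $X$ satisfying (a) and \eqref{eq.vc}. The slab in (b) has $P$-measure below $0.39$, so (b) follows.

 Suppose that (c) fails for some $U,\eta,\chi_1,\chi_2$. Let $a$ and $b$ be values taken by $\chi_1$ and $\chi_2$, and consider the following zero-sum game. The minimizer picks a pair $(v_1,v_2)$ with $\chi_1(v_1)=a$ and $\chi_2(v_2)=b$. The maximizer picks a set $H$ that is either $\{y:u'y\leq t\}$ with $u\in U$, or the complement of such a set. The payoff is
 \[
  1\{v_1\in H\}-1\{(1+\eta)v_2\in H\}.
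 \]
 The maximizer has only finitely many distinct payoff vectors. The marginals of any mixed strategy of the minimizer violate \eqref{eq.twins}, so the value of the game is at least $\theta$. By the minimax theorem, some distribution of $H$ has expected payoff at least $\theta$ against every pair.

 Draw $H_{ab1},\ldots,H_{abk}$ independently from this distribution. By Hoeffding's inequality, the probability that the total payoff is non-positive for some pair is at most $n^2\exp(-k\theta^2/2)=n^2\exp(-q/2)<1$. Hence we can fix the half-spaces so that $f_{ab}(y)\equiv\sum_i1\{y\in H_{abi}\}$ satisfies
 \[
  f_{ab}\big((1+\eta)v_2\big)<t_{ab}\equiv\min_{v_1:\chi_1(v_1)=a}f_{ab}(v_1)\qquad\text{whenever }\chi_2(v_2)=b .
 \]
 Let $Q$ be the set \eqref{eq.class} built from these choices, with $a$ and $b$ running over the values taken. Every $v\in X$ lies in $Q$, as we see by taking $a=\chi_1(v)$. No point $(1+\eta)v$ with $v\in X$ lies in $Q$, because for each $a$ it violates the condition indexed by $b=\chi_2(v)$. Let $P_\eta=N(0,(1+\eta)^2I_d/d)$. Applying \eqref{eq.vc} to $Q$ and to $Q/(1+\eta)$ gives
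 \[
  P(Q^c)\leq1/q,\qquad P_\eta(Q)\leq1/q .
 \]

 Membership in $Q$ depends only on the orthogonal projection onto $U$. By the Cauchy--Schwarz inequality, the Hellinger affinity of the projections of $P$ and $P_\eta$ is therefore at most
 \[
  \sqrt{P(Q)P_\eta(Q)}+\sqrt{P(Q^c)P_\eta(Q^c)}\leq2q^{-1/2}.
 \]
 On the other hand, this affinity equals
 \[
  \left(1+\frac{\eta^2}{2(1+\eta)}\right)^{-\dim U/2}\geq\exp(-G\eta^2/4)\geq q^{-1/4}.
 \]
 The two bounds are incompatible for $q>16$.
\end{proof}

\subsection{Worst-case error bound}

For independent standard normal variables $Z_i$, let
\begin{equation}\label{eq.F}
 F_m(t,\sigma)\equiv E\left[\frac{1}{1+\sum_{i\in[m]}\exp(\sigma Z_i-t)}\right].
\end{equation}
This is the outside share when $m$ products have mean utility $-t$ and independent taste shocks of variance $\sigma^2$. Lemma \ref{lemma.scale} in the Appendix provides a universal constant $\sigma_0\geq1$ with the following property. If $\sigma=1/2$ or $\sigma\geq\sigma_0$, and $0<\eta\leq1/10$, then
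\begin{equation}\label{eq.scale}
 \inf_{h\in\R}\ \max_{1\leq m\leq\exp(\sigma^2/8)}\ \sup_{t\in\R}\big|F_m(t,\sigma)-F_m(t+h,(1+\eta)\sigma)\big|\geq c\min(1,\eta\sigma^2).
\end{equation}
Combining this with lemma \ref{lemma.twins} gives our main result.

\begin{theorem}\label{thm.lower}
 There are universal constants $c_*>0$ and $N_0$ such that the following holds. Suppose that $N\geq N_0$, $2\leq J\leq N$, $V\geq1$ and $1\leq G\leq N^{1/35}$. Then there is a fully flexible model with $\max_j|a_j|^2\leq V/2$ for which every $G$-index model has
 \[
  d_0\geq c_*\min\left\{1,\ \min(V,\log J)\sqrt{\frac{\log N}{G}}\right\}.
 \]
\end{theorem}

\begin{proof}
 \emph{Step 1: the example.} Let $q=\lfloor N^{1/35}\rfloor$, so that $G\leq q$, and take $d,\theta,X$ from lemma \ref{lemma.twins}. Set
 \[
  \eta=\min\left\{\frac1{10},\sqrt{\frac{\log q}{G}}\right\},\qquad
  \sigma=\begin{cases}\sqrt{w/5}&\text{if }\sqrt{w/5}\geq\sigma_0,\\ 1/2&\text{otherwise.}\end{cases}
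 \]
 Then $\sigma\geq1/2$ and $cw\leq\sigma^2\leq\log N$. For large $N$, it follows that
 \begin{equation}\label{eq.size}
  \min(1,\eta\sigma^2)\geq cr,\qquad r\geq q^{-1/2}.
 \end{equation}
 Every integer $m$ in \eqref{eq.scale} is at most $J^{1/40}$, and hence at most $\min(J,q)$.

 Divide $L=q^{11}d$ attributes into $q^{11}$ blocks of size $d$, and set every $\gamma_l$ to one. For each block and each $v\in X$, create two products whose attributes vanish outside that block. Within the block, the \emph{short} product has attributes $\sigma v$ and the \emph{long} product has attributes $(1+\eta)\sigma v$. This creates $2q^{34}\leq N$ products. Give the remaining products zero attributes. Then $|x_j|\leq1.2\sigma$ for every $j$, and $(1.2\sigma)^2\leq V/2$.

 Fix a $G$-index model. We may assume that $d_0\leq1/200$. Put $B=\Gamma\zeta$, and let $B_i\in\R^d$ be its part in block $i$. It takes values in a subspace $U_i$ of dimension at most $G$. For a product $j$ of block $i$, we identify $x_j$ with its part in that block.

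 \emph{Step 2: bounding the intercepts.} The variance of $a_j'Z+\epsilon_j-\epsilon_0$ is at most $1.44\sigma^2+\pi^2/3\leq15\sigma^2$. Offer product $j$ alone with $\delta_j=-60\sigma$. By Chebyshev's inequality, its true share is at most $1/200$, so its share in the index model is at most $1/100$. A consumer with $\xi_j+x_j'B_i>60\sigma$ buys it with probability at least one half. Such consumers therefore have mass at most $1/50$. The same argument applies to the outside share at $\delta_j=60\sigma$, so
 \begin{equation}\label{eq.tight}
  P\big(|\xi_j+x_j'B_i|>60\sigma\big)\leq1/25
 \end{equation}
 for every product $j$ of block $i$.

 Let $B_i^*$ be an independent copy of $B_i$. Applied to the short products, \eqref{eq.tight} gives $P(|v'(B_i-B_i^*)|>120)\leq2/25$ for each $v\in X$. By Markov's inequality, with probability at least $21/25$, at least half of the $v\in X$ satisfy $|v'(B_i-B_i^*)|\leq120$. On this event, lemma \ref{lemma.twins}(b) gives $|B_i-B_i^*|\leq240\sqrt d$. Thus some non-random $b_i\in U_i$ satisfies
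 \[
  P\big(|B_i-b_i|\leq240\sqrt d\big)\geq21/25 .
 \]
 This event intersects the complement of the event in \eqref{eq.tight}. Hence the recentered intercept $\xi_j^*\equiv\xi_j+x_j'b_i$ satisfies
 \[
  |\xi_j^*|\leq60\sigma+1.2\sigma\cdot240\sqrt d\leq350\sigma\sqrt d
 \]
 for every product $j$ of block $i$.

 \emph{Step 3: two populations.} Divide $[-350\sigma\sqrt d,350\sigma\sqrt d]$ into intervals of length at most $\theta$. For large $N$, at most $q^5$ intervals are needed. In block $i$, let $\chi_1(v)$ be the interval containing the recentered intercept of the short product associated with $v$. Define $\chi_2(v)$ in the same way from the long product. Lemma \ref{lemma.twins}(c), applied with $U=U_i$, gives measures $\nu_{i1},\nu_{i2}$ and a pair of intervals.

 There are at most $q^{10}$ pairs of intervals, so some $q$ blocks share the same pair. Number these blocks $1,\ldots,q$, and let $h_1,h_2$ be the midpoints of the two intervals.

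 Fix $m\leq\min(J,q)$ and $t\in\R$. We form two random markets, each with one product from each block $i\in[m]$, drawn independently. The first market contains the short products with $v_i\sim\nu_{i1}$. The second contains the long products with $v_i\sim\nu_{i2}$. In both, set $\delta_j=-t-\xi_j^*$.

 \emph{Step 4: comparing the two markets.} Attach the error $\epsilon_i$ to the product drawn from block $i$. In the index model, the outside good is chosen in the first market exactly when
 \[
  \sigma v_i'(B_i-b_i)\leq t+(\epsilon_0-\epsilon_i)/\alpha\qquad\text{for all }i\in[m].
 \]
 In the second market, the left side is multiplied by $1+\eta$. Condition on $B$ and the errors. Since $B_i-b_i\in U_i$, \eqref{eq.twins} shows that the probability of the $i$-th inequality differs by at most $\theta$ between the markets. The $v_i$ are independent, so the expected values of $\hat s_0$ in the two markets differ by at most $m\theta$.

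 In the true model, products from different blocks have independent taste shocks. The logit formula has partial derivatives bounded by one. By lemma \ref{lemma.twins}(a), the true outside share is thus always within $m\theta(1+2\sigma)$ of $F_m(t+h_1,\sigma)$ in the first market. In the second market it is within the same distance of $F_m(t+h_2,(1+\eta)\sigma)$. Therefore,
 \[
  \big|F_m(t+h_1,\sigma)-F_m(t+h_2,(1+\eta)\sigma)\big|\leq2d_0+m\theta(3+4\sigma)\leq2d_0+10\sigma/q .
 \]
 The numbers $h_1$ and $h_2$ depend on neither $m$ nor $t$. Hence \eqref{eq.scale} and \eqref{eq.size} give $2d_0\geq cr-10\sigma/q$. Since $\sigma/q=o(q^{-1/2})$ uniformly as $N\to\infty$, the last term is at most $cr/2$ for large $N$.
\end{proof}

\begin{remark}
 The theorem concerns specification error, so more data do not remove it. In the example, any estimator whose output is a $G$-index model has $d_0\geq c_*r$ in every sample.
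\end{remark}

\subsection{Disjoint groups of attributes}

For partitioned models, an elementary example gives a much larger requirement.

\begin{proposition}\label{prop.partition}
 There is a universal constant $c>0$ such that the following holds for all $2\leq J\leq N$. Let the attributes be the $N$ product dummies, and let every $\gamma_l$ equal one. Then every partitioned model with $G<N$ has $d_0\geq c$.
\end{proposition}

\begin{proof}
 Otherwise there is a sequence of such models with $d_0\to0$. In each, two attributes belong to the same group; call the corresponding products $1$ and $2$. As functions of $t\in\R^2$, the outside shares $s_0(\{1,2\},-t)$ and $\hat s_0(\{1,2\},-t)$ are the joint distribution functions of
 \[
  Y_j=Z_j+\epsilon_j-\epsilon_0\qquad\text{and}\qquad\hat Y_j=\xi_j+g_j\zeta_1+\lambda(\epsilon_j-\epsilon_0),\qquad j=1,2,
 \]
 where $\lambda=1/\alpha$, $\zeta_1\sim N(0,1)$ and $g_1,g_2$ are the loadings. Hence $\hat Y$ converges in law to $Y$.

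 The random summands of each $\hat Y_j$ are independent and symmetric, so tightness bounds $\xi_j$, $g_j$ and $\lambda$. Along a subsequence they converge to values at which $\hat Y$ and $Y$ have the same law. The third cumulant of $\epsilon_0$ is non-zero, so the joint cumulant of $(Y_1,Y_1,Y_2)$ gives $\lambda=1$. The variances then give $g_1^2=g_2^2=1$, whereas the covariance gives $g_1g_2=0$. This is a contradiction.
\end{proof}

\section{Randomly projected indices}

The bound in theorem \ref{thm.lower} is attained by the following construction, which does not use the attributes.
\begin{enumerate}
 \item Draw an $L\times G$ matrix $\Pi$ with independent $N(0,1/G)$ entries.
 \item Use the standard index model with $\Gamma=\operatorname{diag}(\gamma)\Pi$.
\end{enumerate}

\begin{theorem}\label{thm.upper}
 There is a universal constant $C$ such that the following holds. For any model in $\mathcal F(N,V)$, any $2\leq J\leq N$ and any $G\geq C\log N$, with probability at least $1-1/N$,
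 \[
  d_\infty\leq Cw\sqrt{\frac{\log N}{G}},\qquad d_1\leq CV\sqrt{\frac{\log N}{G}},\qquad|\Gamma'x_j|^2\leq\tfrac32|a_j|^2\ \text{ for all }j .
 \]
\end{theorem}

\begin{proof}
 Consider the at most $(N+1)^3$ subspaces $\operatorname{span}(a_k-a_j,a_l-a_j)$ with $j,k,l\in\{0,\ldots,N\}$. In each, choose an orthonormal basis and, if the dimension is two, also the normalized sum of the basis vectors. For a fixed unit vector $v$, the variable $G|\Pi'v|^2$ is $\chi^2_G$. Hence $P(||\Pi'v|^2-1|>t)\leq2\exp(-Gt^2/8)$ for $0<t<1$.

 Apply a union bound to the chosen vectors and use polarization. With probability at least $1-1/N$, all the subspaces then satisfy
 \[
  |v'(\Pi\Pi'-I)v|\leq\eta|v|^2,\qquad\eta=C_1\sqrt{\log N/G}\leq1/2,
 \]
 where $C_1$ is universal. Since $x_j'\Gamma\zeta=a_j'\Pi\zeta$, lemma \ref{lemma.compare} in the Appendix applies with $\Sigma=\Pi\Pi'$. Together with $d_\infty\leq d_1$, it gives the first two bounds. The third follows by taking $v=a_j$.
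\end{proof}

The two theorems determine the order of the error.

\begin{corollary}\label{crr.order}
 Let $N$ be sufficiently large, $2\leq J\leq N$ and $V\geq1$. The following hold with universal constants.
 \begin{enumerate}
  \item If $1\leq G\leq N^{1/35}$, then $\mathcal E_0\asymp\mathcal E_\infty\asymp r$. If also $V\leq\log J$, then $\mathcal E_1\asymp r$.
  \item If $N^{-1/80}\leq\rho\leq c_*/2$, then the least $G$ with $\mathcal E_\infty\leq\rho$ is of order $\rho^{-2}\min(V,\log J)^2\log N$.
 \end{enumerate}
\end{corollary}

\begin{proof}
 If $G<C\log N$, then $r\geq c$ and the upper bounds in part 1 are trivial. The rest of part 1 follows from theorems \ref{thm.lower} and \ref{thm.upper}. Theorem \ref{thm.upper} also gives the upper bound in part 2. For the lower bound, let $G\leq c_*^2w^2\log N/(4\rho^2)$. For large $N$, this implies $G\leq N^{1/35}$. Theorem \ref{thm.lower} then gives $\mathcal E_\infty\geq\min(c_*,2\rho)>\rho$.
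\end{proof}

The example in theorem \ref{thm.lower} has polynomially many random coefficients, whereas \citet{sk} work with sparse models. Projecting the example shows that the same error arises with few non-zero coefficients.

\begin{corollary}\label{crr.sparse}
 Under the assumptions of theorem \ref{thm.lower}, there is a model in $\mathcal F(N,V)$ with only
 \[
  L\leq C\max(G,\ w^2\log N)
 \]
 attributes for which every $G$-index model has $d_0\geq c_*r/2$.
\end{corollary}

\begin{proof}
 Apply theorem \ref{thm.upper} to the model in theorem \ref{thm.lower}, using $L_0=\lceil C_2w^2\log N/r^2\rceil$ indices. For a large universal $C_2$, we obtain a matrix $\Gamma_0$ whose standard index model has $d_0\leq c_*r/2$ and variances at most $V$. This is a fully flexible model in the $L_0$ attributes $\Gamma_0'x_j$. Any $G$-index model in these attributes is a $G$-index model in the $x_j$. The claim follows from the triangle inequality and the identity $w^2\log N/r^2=\max(G,w^2\log N)$.
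\end{proof}

\begin{remark}
 Proposition \ref{prop.partition} also has the right order, for fixed $V$ and a small fixed error. Put $y_l=(a_{jl})_{j\in[N]}\in\R^N$, and let $0<\eta\leq1/2$. By \citet{bss}, there are weights $\omega_l\geq0$, at most $CN/\eta^2$ of them non-zero, such that
 \[
  (1-\eta)\sum_ly_ly_l'\preceq\sum_l\omega_ly_ly_l'\preceq(1+\eta)\sum_ly_ly_l' .
 \]
 Give each retained attribute its own group, with loading $\gamma_l\sqrt{\omega_l}$. Lemma \ref{lemma.compare} with $\Sigma=\operatorname{diag}(\omega)$ shows that this partitioned model has $d_1\leq3\eta V$.
\end{remark}

\section{Conclusion}

We have found the order of the worst-case error from restricting taste heterogeneity to $G$ linear indices, for large $N$ and $G\leq N^{1/35}$. The results of \citet{sk} assume that the restriction is correct. Our bounds show what it costs to extend them to the fully flexible model by approximation. When all $J$ products can be offered together, a small fixed error needs at least $J$ disjoint groups in the worst case. With overlapping indices, the number needed is of order $\log J$ for bounded variance and of order $\log^3J$ for unrestricted variance. Non-normal tastes and refitted intercepts do not lower these two orders.

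The lower bound does not apply to estimators that work directly with the fully flexible model, nor to indices that are non-linear in the attributes. We have not determined $\mathcal E_1$ when $V$ is much larger than $\log J$, and we have not tried to optimize the constants or the exponent $1/35$.

\appendix
\section{Supporting Lemmas}

We first prove \eqref{eq.scale}. For large $\sigma$, the reason is that a rise in variance shifts total demand by different amounts in assortments of different sizes. The log-sum in the proof is the log partition function of the random energy model of \citet{derrida} at low temperature. We derive the estimates that we need directly.

\begin{lemma}\label{lemma.scale}
 There are universal constants $\sigma_0\geq1$ and $c>0$ such that \eqref{eq.scale} holds whenever $0<\eta\leq1/10$ and either $\sigma=1/2$ or $\sigma\geq\sigma_0$.
\end{lemma}

\begin{proof}
 Let $\Lambda$ be the logistic distribution function, and let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Fix $h\in\R$.

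 First let $\sigma=1/2$, and take $m=1$. The function $F_1(\cdot,\tau)$ is the distribution function of $\tau Z_1$ plus an independent logistic variable. Its density is symmetric and log-concave, so
 \[
  F_1(1+h,\tau)-F_1(-1+h,\tau)\leq g(\tau)\equiv F_1(1,\tau)-F_1(-1,\tau).
 \]
 We have $g(\tau)=E[p(\tau Z_1)]$ with $p(y)=\Lambda(1-y)-\Lambda(-1-y)$, and $yp'(y)<0$ for $y\neq0$. Thus $g'(\tau)=E[Z_1p'(\tau Z_1)]$ is continuous and negative on $[0.5,0.55]$. It follows that $g((1+\eta)/2)\leq g(1/2)-c\eta$. One of the points $t=\pm1$ therefore gives the claim.

 Now let $\sigma$ be large, and put $m_1=\lfloor\exp(\sigma^2/32)\rfloor$ and $m_2=\lfloor\exp(\sigma^2/8)\rfloor$. Define $z_m$ by $m\bar\Phi(z_m)=1$. Since $z_m=\sqrt{2\log m}+o(1)$, we have $z_{m_1}=\sigma/4+o(1)$ and $z_{m_2}=\sigma/2+o(1)$. Let $m\in\{m_1,m_2\}$, $z=z_m$ and $\tau\in[\sigma,1.1\sigma]$. For large $\sigma_0$, we have $z\geq1$ and $3/2\leq\tau/z\leq5$. Write
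 \[
  M=\max_{i\in[m]}Z_i,\qquad Y(\tau)=\log\sum_{i\in[m]}\exp(\tau Z_i),\qquad\text{so that}\qquad F_m(t,\tau)=E[\Lambda(t-Y(\tau))].
 \]

 We first show that $Y(\tau)$ lies in a bounded interval around $\tau z$ with probability above one half. We have $P(Y(\tau)\geq\tau z)\geq P(M\geq z)\geq1-e^{-1}$. The inequality $\bar\Phi(z+y)\leq e^{-zy}\bar\Phi(z)$ for $y\geq0$ gives $P(M>z+5/z)\leq e^{-5}$. Using $\varphi(z+y)\leq e^{-zy}\varphi(z)$ and $\varphi(z)\leq2z\bar\Phi(z)$, we also have
 \[
  E\Big[\sum_{i\in[m]}e^{\tau(Z_i-z)}1\{Z_i\leq z+5/z\}\Big]\leq m\varphi(z)\int_{-\infty}^{5/z}e^{(\tau-z)y}\,dy\leq4e^{20}.
 \]
 By Markov's inequality, this sum exceeds $e^{26}$ with probability below $0.01$. Hence
 \[
  P\big(0\leq Y(\tau)-\tau z\leq26\big)\geq0.6 .
 \]
 Define the median $\mu_m(\tau)$ by $F_m(\mu_m(\tau),\tau)=1/2$. Since $0.6\Lambda(2)>1/2$, it lies in $[\tau z-2,\tau z+28]$. Consequently,
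 \begin{equation}\label{eq.density}
  \partial_tF_m(t,\tau)=E[\Lambda'(t-Y(\tau))]\geq c_1\equiv0.6\Lambda'(29)\qquad\text{whenever }|t-\mu_m(\tau)|\leq1 .
 \end{equation}

 Next, implicit differentiation gives
 \[
  \mu_m'(\tau)=\frac{E[\Lambda'(\mu_m(\tau)-Y(\tau))\,Y'(\tau)]}{E[\Lambda'(\mu_m(\tau)-Y(\tau))]} .
 \]
 The derivative $Y'(\tau)$ is a weighted average of the $Z_i$, so it is at most $M$. By convexity, $Y'(\tau)\geq(Y(\tau)-Y(0))/\tau\geq M-(\log m)/\tau$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(M)\leq1$, and $P(M\leq z)=(1-1/m)^m\in[1/4,1/e]$. Hence $E|M-z|\leq C$. Using \eqref{eq.density} and $\Lambda'\leq1/4$, we obtain
 \[
  z-\frac{\log m}{\tau}-C\leq\mu_m'(\tau)\leq z+C .
 \]
 In particular, for large $\sigma_0$,
 \[
  \mu_{m_2}'(\tau)-\mu_{m_1}'(\tau)\geq\frac\sigma2-\frac\sigma8-\frac\sigma4-C\geq\frac{\sigma}{10}.
 \]

 Let $D_m=\mu_m((1+\eta)\sigma)-\mu_m(\sigma)$. Then $D_{m_2}-D_{m_1}\geq\eta\sigma^2/10$, so $|h-D_m|\geq\eta\sigma^2/20$ for one $m\in\{m_1,m_2\}$. For this $m$, take $t=\mu_m(\sigma)$. Then $F_m(t,\sigma)=1/2$, while $t+h$ is at distance at least $\eta\sigma^2/20$ from $\mu_m((1+\eta)\sigma)$. By \eqref{eq.density} and monotonicity in $t$,
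 \[
  \big|F_m(t+h,(1+\eta)\sigma)-1/2\big|\geq c_1\min(1,\eta\sigma^2/20).\qedhere
 \]
\end{proof}

The next lemma is a form of inequality (2.3) in lemma 2.2 of \citet{fklz}. We include a short proof which, like theirs, follows the method of \citet{naz}.

\begin{lemma}\label{lemma.poly}
 Let $K\subset\R^L$ be an intersection of at most $J$ closed half-spaces, where $J\geq2$. Let $M$ be a symmetric matrix with $|v'Mv|\leq\eta|v|^2$ on the span of any two of their normals, equal or distinct. Then, with $\varphi$ the standard normal density on $\R^L$,
 \[
  \Big|\int_K(z'Mz-\operatorname{tr}M)\varphi(z)\,dz\Big|\leq C\eta\log J .
 \]
\end{lemma}

\begin{proof}
 We may assume that $K$ has non-empty interior. A facet $S$ lies in a hyperplane $\{n_S'z=b_S\}$, where $n_S$ is its outer unit normal. A ridge $R$ is a face of codimension two. It belongs to exactly two facets, whose normals form an angle $\vartheta_R\in(0,\pi)$. Let $A_S$ and $A_R$ be the surface integrals of $\varphi$ over these faces.

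 The integrand is the divergence of $-Mz\varphi(z)$, so the integral equals $-\sum_S\int_Sn_S'Mz\,\varphi$. Split $Mn_S$ into its normal and tangential parts, and apply the divergence theorem within $S$ to the latter. The integral becomes
 \[
  -\sum_Sb_SA_S\,n_S'Mn_S+\sum_S\sum_{R\subset S}A_R\,n_{S,R}'Mn_S ,
 \]
 where $n_{S,R}$ is the outer unit normal of $R$ within $S$. In the normal plane of $R$, choose orthonormal coordinates in which the two facet normals are $(\cos(\vartheta_R/2),\mp\sin(\vartheta_R/2))$. The corresponding vectors $n_{S,R}$ are $(\sin(\vartheta_R/2),\pm\cos(\vartheta_R/2))$. The two terms for $R$ thus sum to $A_R(M_{11}-M_{22})\sin\vartheta_R$. Hence the absolute value of the integral is at most $\eta$ times
 \begin{equation}\label{eq.faces}
  \sum_S|b_S|A_S+2\sum_R\vartheta_RA_R .
 \end{equation}

 Put $T=3\sqrt{\log J}>1$. Call a face \emph{near} if its affine hull is within distance $T$ of the origin. Integrating over whole affine hulls shows that the other faces contribute at most $J^2T\exp(-T^2/2)\leq C$ to \eqref{eq.faces}.

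 For each near face, consider the points $y+v$, where $y$ is in its relative interior and $v$ is in its outer normal cone with $|v|\leq1/T$. These sets are disjoint, because $y$ is the point of $K$ nearest to $y+v$. Also $|y'v|\leq1$, so $\varphi(y+v)\geq e^{-3/2}\varphi(y)$. Adding their Gaussian measures gives
 \[
  \frac1T\sum_{S\text{ near}}A_S+\frac1{2T^2}\sum_{R\text{ near}}\vartheta_RA_R\leq e^{3/2}.
 \]
 Since $|b_S|\leq T$ for near facets, the near faces contribute at most $4e^{3/2}T^2$ to \eqref{eq.faces}.
\end{proof}

\begin{lemma}\label{lemma.compare}
 Take a model in $\mathcal F(N,V)$, and let $2\leq J\leq N$ and $\eta\leq1/2$. Let $\Sigma$ be positive semi-definite, with $|v'(\Sigma-I)v|\leq\eta|v|^2$ on $\operatorname{span}(a_k-a_j,a_l-a_j)$ for all $j,k,l\in\{0,\ldots,N\}$. Let $\hat s$ be the shares obtained by replacing $Z$ with an $N(0,\Sigma)$ vector. Then
 \[
  d_1\leq3\eta V,\qquad d_\infty\leq C\eta\log J .
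 \]
\end{lemma}

\begin{proof}
 Fix a market. Put $\Delta=\Sigma-I$ and $\Sigma_\tau=I+\tau\Delta$, and let $s_j(\tau)$ be the share under $N(0,\Sigma_\tau)$. It is continuous on $[0,1]$, and $\Sigma_\tau$ is positive definite for $\tau<1$.

 Let $p_j$ be the logit probability as a function of the utilities. Gaussian interpolation gives
 \[
  s_j'(\tau)=\frac12\sum_{k,l\in A}a_k'\Delta a_l\,E[\partial_k\partial_lp_j],\qquad
  \partial_k\partial_lp_j=p_j\big[(1_{j=k}-p_k)(1_{j=l}-p_l)-p_k(1_{k=l}-p_l)\big].
 \]
 The assumption with $j=0$ gives $|a_k'\Delta a_l|\leq\eta V$. Moreover, $\sum_{k,l}|\partial_k\partial_lp_j|\leq6p_j$. Summing over $j$ and integrating over $\tau$ proves the first bound.

 For the second, condition on the errors $\epsilon$. Apart from ties, which have probability zero, alternative $j$ is chosen when the taste vector lies in
 \[
  K=\{z:(a_k-a_j)'z\leq\delta_j+\epsilon_j-\delta_k-\epsilon_k\ \text{ for all }k\in A\cup\{0\},\ k\neq j\}.
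 \]
 A constraint with $a_k=a_j$ is either vacuous or makes $K$ empty. For $\tau<1$, differentiating the normal density gives
 \[
  \frac{d}{d\tau}P(\Sigma_\tau^{1/2}Z\in K)=\frac12\int_{\Sigma_\tau^{-1/2}K}(z'Mz-\operatorname{tr}M)\varphi(z)\,dz,\qquad M=\Sigma_\tau^{-1/2}\Delta\Sigma_\tau^{-1/2}.
 \]
 The set $\Sigma_\tau^{-1/2}K$ is defined by at most $J$ constraints, with normals $\Sigma_\tau^{1/2}(a_k-a_j)$. A vector in the span of two of them has the form $u=\Sigma_\tau^{1/2}v$, with $v$ in one of the subspaces in the assumption. Then $|u|^2\geq|v|^2/2$, so $|u'Mu|=|v'\Delta v|\leq2\eta|u|^2$. By lemma \ref{lemma.poly}, the derivative is at most $C\eta\log J$ in absolute value. Integrate over $\tau$, average over $\epsilon$, and use the continuity of $s_j(\tau)$ at $\tau=1$.
\end{proof}

\end{document}
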